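# Subpolynomial bond dimension for the steady-state dynamics of Markov processes on regular trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eternal dynamic cavity method encodes the steady-state dynamics of a Markov process on a tree in a single tensor of bond dimension $d$. We bound the $d$ needed for accuracy $\varepsilon=e^{-L}$, for homogeneous parallel dynamics on regular trees. Two classes are treated: heat-bath dynamics with positive weights in a homogeneous Gibbs state that has a spectral gap, and arbitrary, possibly irreversible, rules that satisfy Dobrushin's condition. In both, $d=\exp O(\sqrt{L\ln L})$ suffices to reproduce all multi-time correlation functions on an edge over $1/\varepsilon$ time steps. The first class contains the plus state of the Ising ferromagnet at every positive temperature and every field, including the critical point. The tensor can be computed deterministically in $\varepsilon^{-o(1)}$ arithmetic operations. Conversely, zero-field Glauber-Ising dynamics at high temperature requires $d\ge\exp(c\sqrt L)$. Hence the exponent $1/2$ is optimal, and for this model the error cannot decay exponentially in $d$.

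## I. Introduction

Consider variables $x_i^t\in\{1,\dots,r\}$ on the vertices of a graph, updated in parallel according to

$$\mathbb P(\mathbf x^{t+1}|\mathbf x^t)=\prod_i w(x_i^{t+1}|\mathbf x^t_{\partial i},x_i^t),\tag{1}$$

where $\partial i$ is the set of neighbors of $i$. The steady-state dynamics is described by multi-time correlation functions. Monte Carlo simulation needs of order $\varepsilon^{-2}$ samples to obtain one of them with accuracy $\varepsilon$, so decaying correlations are soon lost in the noise.

On a tree, the joint law of the trajectories at the two ends of an edge is a product of two messages, which obey the dynamic cavity equation [2,3]. A message over $T$ steps has $r^{2T}$ entries. Matrix-product belief propagation compresses it along the time direction [4–6]. Crotti, Barthel and Braunstein [1] took $T\to\infty$ and described the steady state by an infinite matrix product (iMP) built from one $d\times d\times r^2$ tensor.

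The value of this ansatz depends on how fast its error falls with $d$. Reference [1] expects that the error typically decays exponentially in $d$, and that $d$ must diverge as a power law near a phase transition. To our knowledge, no rate has been proved. Exponential decay of correlations suggests storing the last $O(\ln 1/\varepsilon)$ states. This gives $d=\varepsilon^{-O(1)}$, with an exponent that grows with the correlation time, and need not improve on sampling.

More is known for quantum systems. Gapped spin chains obey an area law [7,8], and Ref. [9] found density-matrix spectra decaying as $e^{-c\ln^2d}$. Spatial matrix products for time evolution admit $\ln d=\tilde O(t+\sqrt{\ln 1/\varepsilon})$ [10]. In the time direction, a bound polynomial in $1/\varepsilon$ is known for the Gaussian bath of the spin-boson model [11]. These results do not apply to a cavity message, whose bath is interacting and grows exponentially with distance.

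In this work, we prove $\ln d=O(\sqrt{L\ln L})$, with $L=\ln(1/\varepsilon)$, for two classes of homogeneous dynamics on regular trees: gapped equilibrium states, and general rules under Dobrushin's condition. The first class involves no small parameter. The proof gives a deterministic algorithm whose arithmetic cost grows more slowly than any power of $1/\varepsilon$. We also prove $\ln d\ge c\sqrt L$ for zero-field Glauber-Ising dynamics at high temperature. The bounds concern the best tensor. The truncated fixed-point iteration of Ref. [1] is subject to the lower bound, but we do not show that it attains the upper bound.

## II. Steady states and matrix-product edge messages

We work on the infinite tree of degree $\Delta\ge3$. The rule $w$ is the same at all vertices and symmetric in the neighbors. We consider two classes of steady states.

**(G) Gapped equilibrium states.** Let $w(x'|\mathbf x_{\partial i},x_i)\propto\phi(x')\prod_{k\in\partial i}\psi(x',x_k)$, with $\phi>0$ and symmetric $\psi>0$. Let $\chi>0$ solve the static cavity equation $\chi(x)\propto\phi(x)[\sum_y\psi(x,y)\chi(y)]^{\Delta-1}$. It defines a Gibbs state $\pi$, whose marginal on a ball has a factor $\psi$ for each edge, $\phi$ for each inner vertex and $\chi$ for each leaf. We assume a spectral gap $\gamma>0$: for all local functions,

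$$\gamma\operatorname{Var}_\pi f\le\mathcal E(f):=\sum_v\mathbb E_\pi|\nabla_vf|^2,\qquad|\nabla_vf|^2:=\sum_y|f(\mathbf x^{v\to y})-f(\mathbf x)|^2.\tag{2}$$

In the associated steady state, two consecutive configurations have the law

$$\nu(\mathbf x,\mathbf x')\propto\prod_v\phi(x_v)\phi(x'_v)\prod_{\{u,v\}}\psi(x_u,x'_v)\psi(x'_u,x_v),\tag{3}$$

again with $\chi$ at the leaves. As the tree is bipartite, $\nu$ consists of two independent copies of $\pi$. Each layer, given the other, is distributed according to Eq. (1). The process is therefore stationary and reversible.

**(D) Dobrushin's condition.** Let $\alpha_k$ be the largest change of $w(\cdot|\mathbf x_{\partial i},x_i)$ in total variation when only $x_k$ changes. We assume $\alpha:=\sum_{k\in\partial i\cup\{i\}}\alpha_k<1$. The steady state is then unique [12], and detailed balance is not required. Examples are the noisy voter model and the SIS model with auto-infection and weak transmission.

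Fix an edge $(i,j)$. Write $a=(x,y)$ for its state and $\bar a=(y,x)$. The ansatz of Ref. [1] represents both messages by the same real $d\times d$ matrices $A(a)$. Put $E[g]=\sum_ag(a)A(a)\otimes A(\bar a)$ and $F=E[1]$. If $F$ has a simple nonzero eigenvalue of strictly largest modulus, the ansatz defines the correlation functions

$$\langle g_1\cdots g_T\rangle_A=\lim_{n\to\infty}\frac{\operatorname{Tr}(E[g_1]\cdots E[g_T]F^n)}{\operatorname{Tr}F^{T+n}}.\tag{4}$$

We call $A$ **$\varepsilon$-accurate** if $F$ has such an eigenvalue and

$$\Big|\langle g_1\cdots g_T\rangle_A-\mathbb E\prod_{t=1}^Tg_t(x_i^t,x_j^t)\Big|\le\varepsilon\quad\text{for all }T\le1/\varepsilon\text{ and }|g_t|\le1.\tag{5}$$

This covers all $n$-point functions in the window and the probability of every single trajectory. Let $d(\varepsilon)$ be the smallest bond dimension of an $\varepsilon$-accurate tensor.

The constants $C,c>0$ and $\lambda<1$ may change from line to line. In case (D) they depend only on $\Delta,r,\alpha$. In case (G) they depend only on $\Delta,r,\gamma$ and the ratios $\max\phi/\min\phi$ and $\max\psi/\min\psi$.

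## III. Memory kernels and truncations

The construction rests on the following picture. More than $K$ excitations of the bath survive for $s$ steps only with weight $e^{-cKs}$. Up to this error, there was a moment during the last $s$ steps with at most $K$ excitations. The bond index records the bath state at that moment and the edge states since then.

Cut the tree at distance $\ell$ from the edge, with a boundary rule specified in the appendices. Let $P$ be the transition operator of this finite system, $\mu_\ell$ its steady state, and $\Pi f=\mu_\ell(f)1$. Let $\mathcal B$ be the space of functions of the half-tree containing $i$ that are invariant under its rooted automorphisms. For $a=(x,y)$, define on $\mathcal B$

$$(M_af)(\mathbf x)=\delta_{x_i,x}\,\mathbb E\big[f(\mathbf x^{t+1})\,\big|\,\mathbf x^t=\mathbf x,\ x_j^t=y\big].\tag{6}$$

These operators generate the exact message, and $\sum_ag(a)M_a\otimes M_{\bar a}=gP$ on $\mathcal B\otimes\mathcal B$.

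Let $\mathcal P_K$ be the polynomials of degree at most $K$, meaning sums of functions of at most $K$ vertices. The space $V=\mathcal P_K\cap\mathcal B$ has a basis of monomials $\prod_{v\in S}\delta_{x_v,y_v}$, with $|S|\le K$ and $y_v\ne1$, averaged over automorphisms. List $S$ in depth-first order. The orbit of the monomial is determined by the labels $y_v$, the depths of the vertices, and the depths of the last common ancestors of consecutive vertices. Hence

$$\dim V\le\big(1+r(\ell+1)^2\big)^K.\tag{7}$$

**Proposition 1.** *Assume (G) or (D). For all multiples $\ell$ of a fixed integer, there are a boundary rule and a norm on $\mathcal B\otimes\mathcal B$ with the following properties, where $|g_t|\le1$.*

*(a) The correlation function $\mu_\ell(g_1P\cdots g_TP1)$ differs from that of the infinite tree by at most $CT\lambda^\ell$.*

*(b) We have $\|M_a\|\le C$, $\|g_1P\cdots g_TP\|\le C$ and $\|P^n-\Pi\|\le C\lambda^n$.*

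*(c) For every $K$ there is a real linear map $Q:\mathcal B\to V$ with $\|(1-Q)M_a\|\le\eta:=Ce^{-cK}$.*

Here the norm of an operator $X$ on $\mathcal B$ is the larger of the norms of $X\otimes1$ and $1\otimes X$. The main statement is (c): one time step makes every function exponentially close to a polynomial of low degree. It is proved in Appendix B for (D), and in Appendices C and D for (G).

Put $R=1-Q$. For a word $\omega=a_1\dots a_n$, write $M_\omega=M_{a_1}\cdots M_{a_n}$ and $(RM)_\omega=RM_{a_1}\cdots RM_{a_n}$. The bond space consists of families $(v_\omega)$ of elements of $V$, indexed by the words of length less than $s$. The tensor is

$$(A(a)v)_\emptyset=\sum_\omega QM_a(RM)_\omega v_\omega,\qquad(A(a)v)_{a\omega}=v_\omega\quad(|\omega|\le s-2),\tag{8}$$

with all other components zero. The operators $QM_a(RM)_\omega$ are memory kernels in the sense of Zwanzig and Mori [13], truncated at lag $s$. The bond dimension is $d\le r^{2s}\dim V$.

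**Lemma 1.** *If $s\ge2$, $\eta\le c$ and $T\eta^{s/4}\le c$, then $F$ has a simple dominant eigenvalue and*

$$\big|\langle g_1\cdots g_T\rangle_A-\mu_\ell(g_1P\cdots g_TP1)\big|\le CT\eta^{s/4}.$$

The proof is in Appendix A.

## IV. Results

**Theorem 1.** *Assume (G) or (D), and let $\varepsilon=e^{-L}\le1/10$. Then*

$$d(\varepsilon)\le\exp\big(C\sqrt{L\ln L}\big).\tag{9}$$

*For a fixed model, given by $w$ or by $\phi,\psi,\chi$, an $\varepsilon$-accurate tensor can be computed deterministically with $\exp(C\sqrt{L\ln L})$ arithmetic operations on real numbers. Each correlation function in Eq. (5) can then be evaluated to within $2\varepsilon$ with $T\exp(C\sqrt{L\ln L})$ operations.*

*Proof.* Choose $\ell=O(L)$ so that the error in Proposition 1(a) is at most $T\varepsilon^2/2$. Take $s=\lceil\sqrt{L\ln L}\rceil$ and $K=\lceil C'\sqrt{L/\ln L}\rceil$. For large $C'$, we have $\eta^{s/4}\le e^{-cKs/8}$, and the error in Lemma 1 is also at most $T\varepsilon^2/2$. By Eq. (7), $\ln d=O(s+K\ln\ell)$, which gives Eq. (9). The operations are counted in Appendix A. ∎

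The main benchmark of Ref. [1] is Glauber-Ising dynamics, with $x_i=\pm1$ and $w(x'|\mathbf x_{\partial i})\propto\exp[x'(J\sum_{k\in\partial i}x_k+h)]$.

**Corollary 1.** *Theorem 1 holds in the plus state for all $J\ge0$ and all $h$. For $h=0$, the constant in Eq. (9) is uniform on bounded intervals of $J$, including those that contain the critical coupling $J_c$.*

*Proof.* By Ref. [14, Theorem 1.1(ii)], the heat-bath gap on a complete $(\Delta-1)$-ary tree with plus boundary is bounded below uniformly in the depth, at every temperature and field. Letting the depth grow gives Eq. (2) on a half-tree. The plus state has a density bounded above and below with respect to two independent halves, so it satisfies Eq. (2).

For uniformity, consider the squared maximal correlation between a spin and its descendants at distance at least $k$, given its parent. If this is at most $1/(4k+2)$ for one $k$, then Ref. [14, Theorem 3.2 and Eq. (9)] bounds the gap below in terms of $k$ and the interactions. By Eq. (C2), this inequality holds strictly at each $J$ for some $k$. It is an open condition, because $\chi$ is continuous in $J$ at $h=0$. Compactness concludes the proof. ∎

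In particular, the accuracy $\varepsilon=|J-J_c|^p$, for any fixed $p$, is reached with a bond dimension that grows more slowly than every power of $1/|J-J_c|$. At this transition, a power-law divergence of $d$ is therefore not forced by the ansatz.

**Theorem 2.** *For every $\Delta\ge3$ there is $J_0>0$ with the following property. For Glauber-Ising dynamics with $h=0$ and $0<J\le J_0$, there is $c=c(\Delta,J)>0$ such that, for all small $\varepsilon=e^{-L}$,*

$$d(\varepsilon)\ge\exp(c\sqrt L).$$

The proof is in Appendix E. For these couplings and large $d$, the two theorems show that the best attainable accuracy satisfies

$$e^{-C\ln^2d}\le\varepsilon(d)\le e^{-c\ln^2d/\ln\ln d}.$$

## V. Discussion

For the two classes considered, the iMP ansatz converges faster than any power of $d$. Temporal correlations can then be computed at an arithmetic cost that is asymptotically far below that of sampling. The gain comes from the faster decay of many-body excitations, together with the symmetry of the tree, which leaves few states with few excitations.

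Several questions remain open. The bounds on $\ln d$ differ by a factor $\sqrt{\ln L}$, and the lower bound is proved only at high temperature and zero field. We do not cover the endemic SIS phase outside Dobrushin's regime, heterogeneous trees, or the continuous-time limit. Our constants are not practical, we do not bound the bit precision, and the approximate probabilities may be slightly negative. It would be useful to prove the rate (9) for an iterative truncation scheme, such as that of Ref. [1] or the Hankel-based scheme of Ref. [15].

## Appendix A: Accuracy and cost of the tensor

*Proof of Lemma 1.* Let $\tilde A(a)$ act on $(h_0,\dots,h_{s-1})\in\mathcal B^s$ by

$$h_0'=QM_a\sum_nh_n,\qquad h'_{n+1}=RM_ah_n.$$

The map $\iota$ given by $h_n=\sum_{|\omega|=n}(RM)_\omega v_\omega$ satisfies $\iota A(a)=\tilde A(a)\iota$. A product of $s$ matrices $A$ vanishes on $\ker\iota$, because $v_\emptyset=h_0$ stays zero there. A product of $s$ operators $\tilde A$ maps into the range of $\iota$. Hence all products of the $A$ and of the $\tilde A$ have equal traces. We may thus use $\tilde A$ both for the nonzero spectrum of $F$ and in Eq. (4).

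Put $\rho=\sqrt\eta\le1/2$ and $\delta=\eta^{s/4}$. In the variables $f=\sum_nh_n$ and $k_n=\rho^{s/2-n}h_n$, $n\ge1$, the update reads

$$\begin{aligned}f'&=M_af-\rho^{s/2-1}RM_ak_{s-1},\\k_1'&=\rho^{s/2-1}RM_af-RM_a\textstyle\sum_{n\ge1}\rho^{n-1}k_n,\\k_{n+1}'&=\rho^{-1}RM_ak_n.\end{aligned}$$

In the maximum norm over components, $\tilde A(a)=M_a\oplus N_a+O(\delta)$ with $\|N_a\|\le\rho$. So the tensor of each message is, up to a strongly contracting summand, a small perturbation of the exact one. It follows that

$$\tilde E[g]=gP\oplus N[g]+O(\delta),\qquad\|N[g]\|\le C\rho\le1/2.$$

By Proposition 1(b), products of the unperturbed operators are bounded by $C$. Expanding in the perturbation, $\tilde X=\tilde E[g_1]\cdots\tilde E[g_T]$ differs from the unperturbed product $X$ by at most $C[(1+C\delta)^T-1]\le CT\delta$.

We may assume $\lambda\ge1/2$. By Proposition 1(b), the resolvent of $P\oplus N[1]$ is bounded by $C$ on the set where $|z|\ge(1+\lambda)/2$ and $|z-1|\ge(1-\lambda)/4$. Therefore $\tilde F$ has a simple eigenvalue $z_*=1+O(\delta)$ with spectral projection $\tilde\Pi=\Pi\oplus0+O(\delta)$. Its other eigenvalues have modulus below $(1+\lambda)/2$.

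Now $\tilde\Pi\tilde X\tilde\Pi=z_*^T\langle g_1\cdots g_T\rangle_A\tilde\Pi$, whereas $\Pi X\Pi=\mu_\ell(g_1P\cdots g_TP1)\Pi$. Comparing the two proves the lemma. ∎

*Computing the tensor.* Let $G_\omega=QM_\omega|_V$ for $\omega\ne\emptyset$, $G_\emptyset=1$, and $B_{a\omega}=QM_a(RM)_\omega|_V$. Inserting $1=Q+R$ between the factors of $M_\omega$ gives

$$G_\omega=\sum_{\omega=\omega'\omega'',\ \omega'\ne\emptyset}B_{\omega'}G_{\omega''}.$$

So the kernels follow recursively from the matrices $G_\omega$ with $|\omega|\le s$.

In case (D), $Qf$ is an explicit combination of the homogeneous parts of $f$ of degree at most $K$. These are determined, through a triangular system, by the values of $f$ on configurations with at most $K$ entries different from $1$. In case (G), $Q$ is an orthogonal projection and is determined by inner products. Thus we only need such values of $M_\omega v$, or the inner products $\langle v',M_\omega v\rangle$, for basis vectors $v,v'$.

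Each of these numbers is a probability for at most $s$ steps of the dynamics. It involves a fixed initial pattern and a uniformly random image of a final pattern, each with at most $K$ vertices. We compute it by exact belief propagation on trajectories, with messages of size $r^{O(s)}$. In case (G), the messages also carry the second layer of Eq. (3).

A uniform automorphism permutes the children uniformly and acts independently on their subtrees. So the averaged messages obey the cavity recursion, averaged over these permutations. An averaged message is indexed by a depth and by one vertex, or a blank, from the spanning subtree of each pattern. There are only $\operatorname{poly}(K\ell)$ of them. The total cost is $r^{O(s)}\operatorname{poly}(\ell^K)$, as claimed.

Finally, for $n\ge s$, the operator $\tilde F^n-z_*^n\tilde\Pi$ has rank at most $d^2$ and norm at most $C((1+\lambda)/2)^n$. Hence $n=O(L)$ suffices in Eq. (4), and an evaluation costs $(T+L)\operatorname{poly}(d)$ operations.

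## Appendix B: Dynamics under Dobrushin's condition

We freeze the vertices at depth $\ell+1$ in state $1$.

*Part (a).* Couple the finite and infinite steady states by a maximal coupling at each update. The probability of a disagreement at a vertex is at most $\alpha$ times the largest such probability among its inputs. Iterating $\ell$ times bounds it by $\alpha^\ell$ on the edge. A union bound over $T$ times proves (a).

*Part (b).* For a vertex set $S$, let

$$\|\partial_Sf\|=\max_{\mathbf x,\mathbf y}\Big|\sum_{S'\subset S}(-1)^{|S'|}f(\mathbf y_{S'},\mathbf x_{S'^c})\Big|,\qquad\|f\|_\kappa=\sum_S\kappa^{|S|}\|\partial_Sf\|.$$

The term $S=\emptyset$ is the supremum norm. By the Leibniz rule, $\|\cdot\|_\kappa$ is submultiplicative.

Fix $S,\mathbf x,\mathbf y$. For $\mathbf q\in[0,1]^S$, let $p_v(\mathbf q)$ be the update distribution at $v$ when each $x_u$, $u\in S$, is replaced by $y_u$ independently with probability $q_u$. The mean of $f$ under $\bigotimes_vp_v(\mathbf q)$ equals $Pf$ at the corners of the cube. So the mixed difference of $Pf$ is, up to sign, the integral of the mixed derivative of this mean.

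That derivative is a sum over maps $\theta$ that assign each $u\in S$ to the factor $p_{\theta(u)}$ on which it acts. A factor differentiated in $S'\ne\emptyset$ is a signed measure of mass zero. Let $c_v(S')$ be half its largest $\ell^1$ norm. Then $c_v(\{u\})\le\alpha_u$ and $c_v(S')\le C$, and $c_v(S')=0$ unless $S'\subset\partial v\cup\{v\}$. Such a factor is at most $c_v(S')$ times a difference of two probability vectors. Therefore

$$\|\partial_SPf\|\le\sum_\theta\|\partial_{\theta(S)}f\|\prod_{v\in\theta(S)}c_v(\theta^{-1}v).$$

Summing over $S$ gives $\|Pf\|_\kappa\le\|f\|_{\alpha\kappa+C\kappa^2}$ for $\kappa\le1$. With $\lambda=(1+\alpha)/2$ and a small constant $\kappa_0$, we obtain

$$\|Pf\|_\kappa\le\|f\|_{\lambda\kappa}\qquad(\kappa\le\kappa_0).\tag{B1}$$

The same holds with the terms $S=\emptyset$ omitted, and for a half-tree with fixed input. In particular, $\|M_af\|_{\kappa_0}\le2\|f\|_{\lambda\kappa_0}$.

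We use the norm with $\kappa=\lambda\kappa_0$. Since $\|g_t\|_\kappa\le(1+2\kappa)^2$, Eq. (B1) bounds $\|g_1P\cdots g_TP\|$ by $\prod_{n\ge0}(1+2\lambda^n\kappa)^2\le C$. The terms $S\ne\emptyset$ of $\|P^nf\|_\kappa$ sum to at most $\lambda^n\|f\|_\kappa$. Moreover, $\|P^nf-\Pi f\|_\infty\le\sum_v\|\partial_vP^nf\|$. This proves (b).

*Part (c).* Let $\mathcal T_z$ multiply each monomial of degree $n$ by $z^n$. At one site, $\mathcal T_z=I+z(1-I)$, where $I$ sets the variable to $1$. This is a Markov operator for $z\in[0,1]$. Suppose $z$ is within $\delta$ of a point of $[0,1]$. Expanding around that point at each site outside $S$ gives

$$\|\partial_S\mathcal T_zf\|\le(1+\delta)^{|S|}\sum_{S'\cap S=\emptyset}\delta^{|S'|}\|\partial_{S\cup S'}f\|.$$

Thus $\|\mathcal T_zf\|_\kappa\le\|f\|_{\kappa(1+\delta)+\delta}$. Choose $\delta$ with $\kappa(1+\delta)+\delta\le\kappa_0$. Then $\|\mathcal T_zM_a\|\le2$ in the $\delta$-neighborhood of $[0,1]$. All these estimates bound each mixed difference by a linear combination of mixed differences. They therefore persist when the other half-tree is included as a spectator.

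We finish with Barvinok's interpolation argument. By Ref. [16, Lemma 2.2.3], there are $b>1$ and a real polynomial $q$ with $q(0)=0$ and $q(1)=1$ that maps the disc $|z|\le b$ into this neighborhood. Let $Q$ be the Taylor polynomial of order $K$ of $z\mapsto\mathcal T_{q(z)}$ at $0$, evaluated at $z=1$. Its range lies in $\mathcal P_K$ because $q(0)=0$, and it commutes with automorphisms. Cauchy's estimate gives $\|(1-Q)M_a\|\le Cb^{-K}$. ∎

## Appendix C: Gapped equilibrium states

We use the measure (3) on the ball of depth $\ell$, and its cavity version $\nu^c$ on one half-tree with the edge $(i,j)$ removed. Each defines a parallel dynamics, with $\chi$ in place of $\phi$ at the leaves. Each is a Markov chain on the tree for the pair spins $\sigma_v=(x_v,x'_v)$, with transition probabilities bounded below.

Up to constants, Eq. (2) is inherited by products, by marginals, and by measures with a density bounded above and below. So it holds, uniformly in the depth, for these two measures and for the law of the descendants of a vertex given its spin. It extends componentwise to functions with values in a Hilbert space.

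The norm in Proposition 1 is that of $L^2(\mu_\ell)$. Let $\mu^c$ be the one-layer marginal of $\nu^c$. The density of $\mu_\ell$ with respect to $\mu^c\otimes\mu^c$ is bounded above and below. It therefore suffices to bound operators on $\mathcal B$ in $L^2(\mu^c)$.

For a variable $u$ in either layer, let $1-D_u$ be the conditional expectation given all other variables. The $D_u$ are orthogonal projections. Each commutes with all but the at most $\Delta$ adjacent ones, which lie in the other layer. Let $H_1,H_2$ be their sums over the two layers, and $H=H_1+H_2$. Then $\langle f,Hf\rangle\ge c\,\mathcal E(f)$. The next lemma is an exponential relative of the detectability lemma [17].

**Lemma 2.** *For $t=1/(18\Delta)$, the operator $W=e^{-tH_1}e^{-tH_2}$ satisfies $\|We^{tH/2}\|\le1$.*

*Proof.* The adjoint $U(t)=e^{tH/2}e^{-tH_2}e^{-tH_1}$ obeys $U'=-GU$, where

$$G=e^{tH/2}e^{-tH_2}He^{tH_2}e^{-tH/2}-H/2.$$

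Expand the conjugations in nested commutators. The term of order zero is $H/2$. At order $n\ge1$, the commutator of $D_{u_0},\dots,D_{u_n}$ has a coefficient of modulus at most $(3t/2)^n/n!$. It vanishes unless each $u_m$ with $m\ge1$ is adjacent to an earlier variable.

The commutator consists of $2^n$ products of projections, each with expectation in $f$ bounded by $\sum_m\|D_{u_m}f\|^2$. For fixed $m$ and $u_m$, there are at most $n!\Delta^n$ admissible sequences: choose an earlier neighbor for each index, then embed the resulting tree. So the higher orders contribute at most

$$\sum_{n\ge1}(n+1)(3\Delta t)^n\langle f,Hf\rangle\le\tfrac12\langle f,Hf\rangle.$$

Thus $\operatorname{Re}G\ge0$ up to the stated time, and $\|U(t)\|\le1$. ∎

*Part (b).* Let $\mathbb E_1$ average over layer 1 given layer 2. For a function $f$ of layer 1,

$$Pf=\mathbb E_1f=\mathbb E_1Wf.\tag{C1}$$

Lemma 2 and the gap give $\|Wf\|\le\lambda\|f\|$ for $f$ of mean zero, so $\|P-\Pi\|\le\lambda$. The operators $gP$ are contractions. Finally, if $P^c$ is the transition operator of the cavity system,

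$$M_af=\sum_{x'}g_{a,x'}\,P^c(\delta_{x_i,x'}f).$$

Here $g_{a,x'}$ is $\delta_{x_i,x}$ times a ratio of two update probabilities at $i$. It is a bounded function of $\Delta$ vertices, so $\|M_a\|\le C$.

*Spatial correlations.* We also need a consequence of the gap known from Ref. [18]. Let $g$ be a centered function of the root spin and $G$ a function of the spins at depth $k$. For $m=\lfloor k/2\rfloor$, the function $W^mg$ involves only factors $e^{-tD_u}$ at depths less than $k$. These are self-adjoint and fix $G$. Hence

$$|\langle G,g\rangle|=|\langle G,W^mg\rangle|\le\lambda^{\lfloor k/2\rfloor}\|G\|\|g\|.\tag{C2}$$

*Part (a).* Let $\mathbb E_0$ be the conditional expectation given $(x_i,x_j)$. Put $f_{T+1}=1$, $f_t=g_tPf_{t+1}$ and $y_t=\mathbb E_0f_t$. Inserting $1=\mathbb E_0+(1-\mathbb E_0)$ gives

$$y_t=\sum_{n=1}^{T+1-t}B_{t,n}\,y_{t+n},\qquad B_{t,n}=\mathbb E_0\,g_tP\prod_{m=1}^{n-1}\big[(1-\mathbb E_0)g_{t+m}P\big]\,\mathbb E_0.$$

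Since $(1-\mathbb E_0)gP=g(1-\mathbb E_0)(P-\Pi)$, we have $\|B_{t,n}\|\le\lambda^{n-1}$.

Compare with a depth $\ell'\ge\max(\ell,T)$, for which the correlation function is exact. The edge trajectories of the two systems have the same law over $\ell$ steps, so their kernels agree for $n\le\ell$. The difference of the two sequences $y_t$ therefore solves the recursion with a source of norm at most $C\lambda^\ell$. The Green function of the recursion is $\mathbb E_0g_tP\cdots g_{t'-1}P\,\mathbb E_0$, a contraction. Summing over $T$ sources proves (a).

*Part (c).* Work in $L^2(\nu^c)$, and let $Q_K$ be the orthogonal projection onto polynomials of degree at most $K$ in the pair spins. Lemma 3 below gives $\|(1-Q_K)f\|^2\le C_0\langle f,Hf\rangle/K$. Let $\mathcal S$ be the spectral projection of $H$ onto $[0,K/(4C_0)]$. Then $\mathcal SQ_K\mathcal S\ge3/4$ on the range of $\mathcal S$.

For any $f$, the polynomial $v=Q_K(\mathcal SQ_K\mathcal S)^{-1}\mathcal Sf$ satisfies $\mathcal Sv=\mathcal Sf$ and $\|v\|\le\frac43\|f\|$. By Lemma 2,

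$$\|W(f-v)\|\le3e^{-cK}\|f\|.$$

An update of one layer enlarges the support of a function only by its neighbors. So $\mathbb E_1Wv$ has degree at most $(\Delta+1)^2K$. By Eq. (C1) and the formula for $M_a$, the function $M_af$ is within $Ce^{-cK}\|f\|$ of a polynomial of degree $(\Delta+1)^2K+\Delta$. After rescaling $K$, (c) holds with $Q$ the orthogonal projection onto $\mathcal P_K$ in $L^2(\mu^c)$. This projection commutes with automorphisms. ∎

## Appendix D: Polynomial approximation from a spectral gap

**Lemma 3.** *Assume (G). There is a constant $k$ such that, if $k$ divides $\ell$, then in $L^2(\nu^c)$*

$$\operatorname{dist}(f,\mathcal P_K)^2\le C\,\mathcal E(f)/K\qquad(K\ge1).$$

Low-degree approximation of low-energy functions is proved for high-temperature models in Ref. [19]. Here only the gap of the given state is assumed. The use of deep blocks and of concentration of boundary influences follows ideas of Ref. [14].

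*Proof.* We map $f$ unitarily to a tensor product in which the expected number of excited factors is at most $C\mathcal E(f)$.

For $v$ at a depth less than $\ell$ and divisible by $k$, let $B_v$ be its descendants at distances $1,\dots,k$. Let $\tau_v$ be the last level of $B_v$, and $I_v=(\{v\}\cup B_v)\setminus\tau_v$. Let $p_\xi$ be the law on $B_v$ given $\sigma_v=\xi$, and fix $p=p_{\xi_0}$. Let $\rho_\xi$ be the density of the spins on $\tau_v$ under $p_\xi$ with respect to $p$. The ratios $p_\xi/p$ are bounded above and below independently of $k$. Constants that depend on $k$ are written $C_k$.

*Step 1.* We claim that, for each $\delta>0$ and large $k$, $\|\sqrt{\rho_\xi}-1\|^2\le\delta$ and

$$\mathbb E_p\big[(\sqrt{\rho_\xi}-1)^2|G|^2\big]\le\delta\,\mathcal E_p(G)\tag{D1}$$

for all centered functions $G$ of the spins on $\tau_v$. The first bound follows from Eq. (C2).

For $u\in I_v$, let $h_u$ be the largest log-likelihood ratio between two values of $\sigma_u$, given the part of $\tau_v$ below $u$. Then $0\le h_u\le C$. A positive matrix contracts the Hilbert projective metric by a factor $\theta<1$ [20]. So $h_u$ is at most $\theta$ times the sum of $h$ over the children of $u$. For $1\le n<k$, this gives

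$$(\sqrt{\rho_\xi}-1)^2\le Ch_v\le C\theta^n\sum_{u\in B_v:\ \operatorname{dist}(u,v)=n}h_u.$$

For these $u$, Eq. (C2) gives $\mathbb E[h_u|\sigma_u]\le C\lambda^{(k-n)/2}$. Let $G_u$ be the average of $G$ over the strict descendants of $u$, given all other spins. From $|G|^2\le2|G_u|^2+2|G-G_u|^2$,

$$\mathbb E[h_u|G|^2]\le C\lambda^{(k-n)/2}\,\mathbb E|G|^2+C\,\mathbb E|G-G_u|^2.$$

The subtrees are disjoint, so the gap bounds both $\mathbb E|G|^2$ and $\sum_u\mathbb E|G-G_u|^2$ by $C\mathcal E_p(G)$. The left side of Eq. (D1) is thus at most $C\theta^n(1+\Delta^n\lambda^{(k-n)/2})\mathcal E_p(G)$. Choose first $n$ and then $k$.

*Step 2.* Let $O_\xi$ be the plane rotation in $L^2(p)$ that takes the unit vector $\sqrt{\rho_\xi}$ to $1$. It satisfies $\|O_\xi-1\|^2\le\delta$. On functions of $\tau_v$, the map $G\mapsto O_\xi(\sqrt{\rho_\xi}\,G)$ is an isometry. Extend it arbitrarily to a unitary $U_\xi:L^2(p_\xi)\to L^2(p)$. Then $U_\xi1=1$. After centering $G$, Eq. (D1) and the gap give

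$$\|U_\xi G-G\|^2\le C\delta\,\mathcal E_p(G)\tag{D2}$$

for all functions of $\tau_v$, including vector-valued ones.

*Step 3.* Apply $U_{\sigma_v}$ to the block $B_v$, starting from the deepest blocks. Each application turns the dependence on a block into a tensor factor $L^2(p)$. Let $f_v$ be the result of transforming all blocks below $v$, including $B_v$. Let $\tilde f_v$ be the result just before $B_v$ is transformed, and put $f_v=f$ for leaves. Define

$$a_v=\mathbb E|\nabla_vf_v|^2,\qquad e_v=\sum_{u\in I_v}\mathbb E|\nabla_uf|^2.$$

The transformation below $u\in\tau_v$ is unitary and depends only on $\sigma_u$. Hence $\mathbb E|\nabla_u\tilde f_v|^2$ equals $a_u$ for $u\in\tau_v$, and equals $\mathbb E|\nabla_uf|^2$ for $u\in I_v$.

Let $G$ be $\tilde f_v$ with all spins in $I_v$ set to $\xi_0$. Changing these spins one at a time gives $\mathbb E|\tilde f_v-G|^2\le C_ke_v$. Consequently, after averaging over the spins outside the block,

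$$\mathbb E\,\mathcal E_p(G)\le C\sum_{u\in\tau_v}a_u+C_ke_v.$$

For each value $\xi$ of $\sigma_v$, we have $f_v-G=U_\xi(\tilde f_v-G)+(U_\xi G-G)$, and $G$ does not depend on $\xi$. By Eq. (D2),

$$a_v\le C_ke_v+C\delta\sum_{u\in\tau_v}a_u.$$

Fix $\delta$, and with it $k$, so that $C\delta\le1/2$. The sets $I_v$ are disjoint, and so are the sets $\tau_v$. Summing gives $\sum_va_v\le C\mathcal E(f)$.

*Step 4.* The fully transformed function $f_i$ depends on the root spin and takes values in $\bigotimes_vL^2(p)$. Let $n_v$ project the factor $v$ onto the orthogonal complement of $1$. Since $U_\xi1=1$, the gap gives

$$\|n_vf_i\|^2=\mathbb E\operatorname{Var}_{p_{\sigma_v}}\tilde f_v\le C\Big(e_v+\sum_{u\in\tau_v}a_u\Big).$$

So $\sum_v\|n_vf_i\|^2\le C\mathcal E(f)$. Discarding all components with more than $m$ excited factors causes a squared error of at most $C\mathcal E(f)/(m+1)$. The inverse transformation maps the remainder to a sum of products of at most $m$ block functions and a function of the root. This is a polynomial of degree at most $1+m(|B_v|+1)$. ∎

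## Appendix E: Lower bound for Glauber-Ising dynamics

We bound the approximate rank of a matrix indexed by pasts and futures, as in the realization theory of stochastic automata [21]. Here $C$ may depend on $J$, whereas the constants in $O(J)$ depend only on $\Delta$.

*Reduction to singular values.* For an edge trajectory $\omega$ on the times $0,\dots,2n$, let $G_\omega=\mathbb P(\omega|\mathbf x^0)$. Put $\Gamma(\omega,\omega')=\mathbb E[G_\omega G_{\omega'}]$. This vanishes unless the two trajectories start in the same state. Otherwise, by reversibility, it is the probability of the trajectory on $[-2n,2n]$ formed by $\omega$ reversed and $\omega'$. We will show that

$$\Gamma\text{ has at least }2^{n-1}\text{ eigenvalues larger than }C^{-n^2}.\tag{E1}$$

An $\varepsilon$-accurate tensor gives a matrix of rank at most $4d^2$ whose entries are within $\varepsilon$ of those of $\Gamma$, provided $4n+1\le1/\varepsilon$. So Eq. (E1) forces $4d^2\ge2^{n-1}$ whenever $4^{2n+1}\varepsilon<C^{-n^2}$. Taking $n=\lfloor c\sqrt L\rfloor$ then proves Theorem 2.

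*Test functions.* Take a path $v_{-1}=j,\ v_0=i,\ v_1,\dots,v_n$, and put $T_k=2(n-k)$. For $0\le k<n$, choose a vertex $z_k$ at distance $T_k$ from $v_k$ in one of its $\Delta-2$ side branches. Let $\Omega$ be the event that all path spins are $+1$ at time $-1$. For $S\subset\{0,\dots,n-1\}$, put

$$\varphi_S=\frac{1_\Omega}{\mathbb P(\Omega)}\prod_{k\in S}\frac{x^0_{z_k}}{2w(x^0_{z_k}|\mathbf x^{-1}_{\partial z_k})},\qquad|\varphi_S|\le C^n.$$

Weighting by $\varphi_S$ conditions on $\Omega$ and replaces the law of $x^0_{z_k}$ by $(\delta_+-\delta_-)/2$ for $k\in S$. By Eq. (3), the resulting signed measure factorizes over the components obtained by deleting the path edges. Let $m_k^S(x|u)$ be the corresponding signed cavity message for the trajectory $x$ of $v_k$, given the trajectory $u$ of $v_{k-1}$. For $\omega=(x,u)$,

$$\mathbb E[\varphi_SG_\omega]=m_0^S(x|u)\,m'(u|x),\tag{E2}$$

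where the opposite message $m'\ge C^{-n}$ does not depend on $S$.

*One step along the path.* Fix $k<n$ and $T=T_k$. Let $y$ be the trajectory of $v_{k+1}$, and $b^t$ the sum of the side neighbors of $v_k$. Let $q\ge c$ be the law of $x^0$ given $\Omega$. Expectations below refer to the side branches driven by $x$, with their initial law conditioned on $\Omega$ and $x^0$. For $k\notin S$, the cavity equation reads

$$\sum_{x^T}m_k^S(x|u)=q(x^0)\sum_yY_x^0(u,y)\,m_{k+1}^S(y|x),\tag{E3}$$

$$Y_x^0(u,y)=\mathbb E\prod_{t=0}^{T-2}w(x^{t+1}|u^t+y^t+b^t).$$

For $k\in S$, the left side of Eq. (E3) vanishes, because $z_k$ cannot influence $v_k$ before time $T$.

At time $T$, the influence arrives only along the geodesic from $z_k$ to $v_k$, at one edge per step. Number its vertices $0,\dots,T$. Let $h_t$ be the sum, at time $t$, of the neighbors of vertex $t+1$ other than vertex $t$. The $h_t$ lie outside the forward light cone of $z_k$. Given all variables outside this cone, the spins along the geodesic form a Markov chain. Step $t$ of this chain multiplies the response by

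$$D(h_t),\qquad D(h)=\tfrac12\big[\tanh J(h+1)-\tanh J(h-1)\big].$$

Hence, for $k\in S$,

$$\sum_{x^T}x^T\,m_k^S(x|u)=q(x^0)\sum_yY_x^1(u,y)\,m_{k+1}^S(y|x),\tag{E4}$$

where $Y^1_x$ is defined like $Y^0_x$ with the extra factor $\prod_{t=0}^{T-1}D(h_t)$ inside the expectation. Among the $h_t$, only $h_{T-1}=u^{T-1}+y^{T-1}+b'$ involves $u$ or $y$. Here $b'$ is the sum of the remaining side neighbors. Thus $Y^0_x$ and $Y^1_x$ are square matrices, indexed by $u$ and $y$ up to times $T-2$ and $T-1$, respectively.

**Lemma 4.** *For $0<J\le J_0(\Delta)$, both matrices have inverses of norm at most $C^n$.*

*Proof.* Write the factor that involves $(u^t,y^t)$ as $c_{00}+c_{10}u+c_{01}y+c_{11}uy$, and form the matrix with entries $c_{ab}/J^{a+b}$. For the factors $2w=1+x^{t+1}\tanh J(u+y+b^t)$ and $D(h)/J=1-J^2(h^2+\frac13)+O(J^4)$, this matrix is, respectively,

$$\begin{pmatrix}1&x^{t+1}\\x^{t+1}&0\end{pmatrix}+O(J),\qquad\begin{pmatrix}1&0\\0&-2\end{pmatrix}+O(J).$$

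Multiply by the inverses of the leading matrices, and divide the other factors $D$ by $J$. These operations cost a factor $C^n$. It remains to invert $Y_t=\mathbb E[Z_0\otimes\dots\otimes Z_t]$, where each $Z_t=1+O(J)$ is a matrix-valued function of boundedly many side spins at time $t$.

Equip such functions with the sum of the norms of their Fourier-Walsh coefficients, which is submultiplicative. The transition operator of the side branches maps a product of $m$ spins to a product of $m$ hyperbolic tangents, of norm $O(J)^m$. It therefore equals $\Pi_0+O(J)$, where $\Pi_0$ extracts the constant coefficient. Decomposing according to the last occurrence of $\Pi_0$ gives

$$Y_t=\sum_{m=1}^{t+1}Y_{t-m}\otimes\kappa_{t,m},\qquad Y_{-1}=1,$$

with $\kappa_{t,1}=1+O(J)$ and $\|\kappa_{t,m}\|\le O(J)^{m-1}$ for $m\ge2$.

Extend all matrices by the identity on the missing tensor factors. The ratios $R_t=Y_{t-1}^{-1}Y_t$ then obey

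$$R_t=\kappa_{t,1}+\sum_{m\ge2}R_{t-1}^{-1}\cdots R_{t-m+1}^{-1}\,\kappa_{t,m}.$$

For small $J$, induction shows that they exist and satisfy $\|R_t-1\|\le1/2$. So $\|Y_t^{-1}\|\le2^{t+1}$. ∎

*A triangular system.* Invert Eq. (E3), or invert Eq. (E4) and sum over $y^{T-1}$. This defines linear maps $\Lambda_k^0$ and $\Lambda_k^1$, of norm at most $C^n$, from messages up to time $T_k$ to messages up to time $T_{k+1}$. They do not depend on $S$, and

$$\Lambda_k^0m_k^S=m_{k+1}^S\quad(k\notin S),\qquad\Lambda_k^0m_k^S=0,\quad\Lambda_k^1m_k^S=m_{k+1}^S\quad(k\in S).$$

For a set $S'$, define a functional on functions of $\omega$ as follows. Divide by $m'$. Then, for $k=0,\dots,n-1$, apply $\Lambda_k^1$ if $k\in S'$ and $\Lambda_k^0$ otherwise. Finally, sum over the remaining spin. This functional has norm at most $C^{n^2}$. Let $X_{S'S}$ be its value on the function (E2).

We have $X_{SS}=1$, because $m_n^S$ is a probability vector. We have $X_{S'S}=0$ whenever the smallest element of the symmetric difference belongs to $S$. So $X$ is triangular in lexicographic order, with determinant $1$. As its norm is at most $C^{n^2}$, at least half of its $2^n$ singular values are at least $C^{-n^2}$.

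By Eq. (E2), $X$ factors through the map $f\mapsto(\mathbb E[fG_\omega])_\omega$, and the two other factors have norms at most $C^{n^2}$ and $C^n$. The squared singular values of this map are the eigenvalues of $\Gamma$. This proves Eq. (E1). ∎
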